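# Non-Bayesian social learning with stubborn agents beyond the local regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vial and Subramanian showed that $n$ agents on a directed configuration model can first learn and then forget the true state when some of them listen to bots. Their theorem requires a horizon $O(\log n)$ and out-degrees of bounded variance. We remove the upper limit on the horizon. We assume that the out-degrees have a bounded moment of some order $p>1$, that a positive fraction of the edges leave agents with at least two sources, and that bots are placed without knowledge of the edges. If the total exposure to bots diverges, however slowly, a typical agent follows a deterministic forgetting curve uniformly over all large times. If the exposure is bounded, this curve holds up to times $o(n)$, and under convergence assumptions on the degrees and the placement we determine what happens afterward. The curve is then in general random and need not tend to zero, because short cycles of agents compete with the bots. As an application, maximizing exposure is asymptotically optimal among degree-based seeding strategies whenever the budget and the horizon diverge.

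## I. Introduction

A social media user forms opinions from news stories and from other accounts, some of which are automated and push a fixed message. Such accounts may be a tiny part of a network, but they act for a long time. We ask how long a small number of them need in order to mislead almost everyone, and whether they always succeed.

Vial and Subramanian [1] studied this question in a model where agents combine private signals about a state $\theta\in(0,1)$ with their neighbors' beliefs, while bots promote the state $0$. The network is a directed configuration model (DCM) on $n$ agents. Let $\lambda_n$ be the share of an agent's sources that are bots, averaged with weights proportional to the agent's number of followers. (This is $1-\tilde p_n$ in [1].) Their main theorem says that the estimate of a uniformly random agent $i^*$ at the horizon $T_n$ satisfies

$$\theta_{T_n}(i^*)\approx\theta\,\Psi(\eta\lambda_nT_n),\qquad \Psi(x)=\frac{1-e^{-x}}{x},\quad\Psi(0)=1,\tag{1}$$

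where $\eta$ is the weight given to neighbors. The proof couples a neighborhood of $i^*$ with a tree, and so needs $T_n$ to be at most a small multiple of $\log n$. Forgetting is therefore visible only when $\lambda_n$ is at least of order $1/\log n$. For bounded degrees, this means at least order $n/\log n$ bots.

In the first part of the paper we treat arbitrary diverging horizons. We assume a bounded $p$-th moment of the out-degrees for some $p>1$, and a nondegeneracy condition. Both follow from the assumptions of [1]. The outcome depends on the *exposure* $M_n=m\lambda_n$, where $m$ is the number of edges between agents.

- If $M_n\to\infty$, then (1) holds simultaneously at all large times. For any $M_n$, it holds up to times $o(n)$, and this range is sharp (Theorem 1).
- If $M_n$ is bounded, and the degrees and the placement converge suitably, almost all agents still share one curve at all large times. It has two random parameters, whose limit law we identify (Theorem 2). In this setting we obtain a necessary and sufficient condition for (1) (Corollary 1).

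The second case contains an effect that is invisible on short horizons. With probability bounded away from zero, the graph may contain cycles of agents who listen only to one another. These agents learn $\theta$ and never hear from a bot. On the timescale $n$ they influence the network about as much as a bounded number of bots, so a typical estimate settles strictly between $0$ and $\theta$.

In the second part we consider the adversary of [1], who places bots so as to maximize $\lambda_n$. Under our moment and nondegeneracy assumptions, we show that this is asymptotically optimal among degree-based placements for all diverging budgets and horizons (Corollary 2).

Section II defines the model, and Sections III and IV contain the results. Section V discusses earlier work. The proofs of the theorems are in the appendices.

*Notational conventions:* We write $[n]=\{1,\dots,n\}$, $1(\cdot)$ for an indicator, and $(x)_l=x(x-1)\cdots(x-l+1)$. The symbols $\xrightarrow{\mathbb P}$ and $\Rightarrow$ denote convergence in probability and in law as $n\to\infty$, and $o_{\mathbb P}(1)$ is a term that tends to $0$ in probability. We use $\mathbb P,\mathbb E$ for the graph, the signals and $i^*$. We use $\mathbf P_i,\mathbf E_i$ for a random walk started at $i$ on a fixed graph.

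## II. Learning model

We use the model of [1]. Fix $\theta,\eta\in(0,1)$ and $\bar\alpha,\bar\beta>0$. The nodes of a directed multigraph are the agents $[n]$ and a set of bots. An edge $j\to i$ means that $i$ listens to $j$. Let $d_i\ge1$ be the in-degree of agent $i$.

At time $t$, agent $i$ holds the belief $\mathrm{Beta}(\alpha_t(i),\beta_t(i))$, with $\alpha_0(i)\in(0,\bar\alpha]$ and $\beta_0(i)\in(0,\bar\beta]$. It receives independent signals $s_t(i)\sim\mathrm{Bernoulli}(\theta)$ and sets

$$\begin{aligned}\alpha_t(i)&=(1-\eta)\big(\alpha_{t-1}(i)+s_t(i)\big)+\frac{\eta}{d_i}\sum_{j\to i}\alpha_{t-1}(j),\\ \beta_t(i)&=(1-\eta)\big(\beta_{t-1}(i)+1-s_t(i)\big)+\frac{\eta}{d_i}\sum_{j\to i}\beta_{t-1}(j).\end{aligned}\tag{2}$$

Edges are counted with multiplicity. A bot has $\alpha_t=0$ and $\beta_t=\bar\beta+(1-\eta)t$, which is (2) for a node that listens only to itself and receives only zeros. The *estimate* of agent $i$ is $\theta_t(i)=\alpha_t(i)/(\alpha_t(i)+\beta_t(i))$.

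## III. Learning outcome

### A. Graph model

Agent $i$ has $o_i\ge1$ *outstubs*, $a_i\ge1$ *instubs*, and $b_i\ge0$ incoming edges from bots. Thus $d_i=a_i+b_i$. These numbers are deterministic, may depend on $n$, and satisfy $\sum_io_i=\sum_ia_i=m$. We call $(b_i)$ the *placement*.

Write $v(\cdot)$ for the agent that owns a stub. Let $\sigma$ be a uniformly random bijection from instubs to outstubs. Each instub $e$ gives an edge $v(\sigma(e))\to v(e)$. Define

$$\kappa_i=\frac{b_i}{d_i},\qquad M_n=\sum_{i}o_i\kappa_i,\qquad\lambda_n=\frac{M_n}{m}.$$

Our standing assumptions involve constants $p\in(1,2]$, $K\geq 1$ and $\xi\in(0,1)$.

- **B1.** $\sum_io_i^p\le Kn$. In particular, $n\le m\le Kn$.
- **B2.** $\rho_n:=\frac1m\sum_io_i1(d_i=1)\le1-\xi$.

The next two assumptions are used only for Theorem 2 and Corollary 1.

- **B3.** The empirical law of $(o_i,a_i)$ converges to the law of a pair $(O,I)$, and $m/n\to\nu:=\mathbb EI$.
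- **B4.** $M_n$ is positive and bounded. Let $w_{n,1}\ge w_{n,2}\ge\cdots$ be the numbers $\kappa_{v(h)}/M_n$, as $h$ ranges over outstubs, followed by zeros. Then $w_{n,j}\to w_j$ for each $j\geq1$.

Under B1 and B3 we also have $\mathbb EO=\nu$. Since $\sum_jw_{n,j}=1$, the number $w_0=1-\sum_{j\ge1}w_j$ is nonnegative.

### B. Main results

Throughout, $i^*$ is uniform on $[n]$ and independent of everything else.

**Theorem 1.** *Assume B1 and B2, and let $t_n\to\infty$.*

*(a) If $M_n\to\infty$, then*

$$\sup_{t\ge t_n}\big|\theta_t(i^*)-\theta\,\Psi(\eta\lambda_nt)\big|\xrightarrow{\mathbb P}0.\tag{3}$$

*(b) For any $M_n$ and any $T_n=o(n)$ with $T_n\geq t_n$, (3) holds with the supremum taken over $t_n\le t\le T_n$.*

To describe bounded exposure, we need two limit objects. First, let $(\hat O,\hat I)$ have the law

$$\mathbb P(\hat O=k,\hat I=l)=l\,\mathbb P(O=k,I=l)/\nu.$$

Grow a tree from a root of weight $1$. Each node draws an independent copy of $(\hat O,\hat I)$ and has $\hat O$ children, each with $1/\hat I$ times its own weight. The total weight $W^{(k)}$ of generation $k$ converges to a limit $W>0$ of mean $1$ (Lemma 5).

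Second, let $U$ be the nonnegative integer random variable with

$$\mathbb Ez^U=\frac{\nu-\mathbb E[O\,1(I=1)]}{\nu-\mathbb E[Oz^{O-1}1(I=1)]}.\tag{4}$$

With $W_j,W_j'$ independent copies of $W$, independent of $U$, set

$$\Lambda=w_0+\sum_{j\ge1}w_jW_j,\qquad\Xi=\sum_{j=1}^UW_j'.$$

**Theorem 2.** *Assume B1–B4. There are functions $\Lambda_n>0$ and $\Xi_n\ge0$ of the graph such that $(\Lambda_n,\Xi_n)\Rightarrow(\Lambda,\Xi)$, $\mathbb P(\Xi_n=0)\to\mathbb P(\Xi=0)$, and the following holds. With $\Delta_n=M_n\Lambda_n+\Xi_n$, for every $t_n\to\infty$,*

$$\sup_{t\ge t_n}\left|\theta_t(i^*)-\theta\,\frac{\Xi_n+M_n\Lambda_n\Psi(\eta\Delta_nt/m)}{\Delta_n}\right|\xrightarrow{\mathbb P}0.\tag{5}$$

**Corollary 1.** *Assume B1–B4. Then (3) holds for every $t_n\to\infty$ if and only if both of the following hold: (i) $\mathbb P(I=1,O\ge2)=0$; (ii) $w_1=0$, or $O=I$ almost surely.*

*Proof.* By (4), condition (i) says that $\Xi=0$ a.s. Since $W$ has the law of $\hat I^{-1}\sum_{j\le\hat O}W_j$, it is constant exactly when $O=I$ a.s. So (ii) says that $\Lambda=1$ a.s. If both hold, (5) reduces to (3).

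If (i) fails, let $t\to\infty$. The curve in (5) tends to $\theta\Xi_n/\Delta_n$, which is not $o_{\mathbb P}(1)$, while the curve in (3) tends to $0$. If (i) holds and (ii) fails, compare the curves at $t=\lceil1/\lambda_n\rceil$ and use that $\Psi$ is strictly decreasing. ∎

We add some observations on these results.

- The curves in (3) and (5) do not depend on $i^*$. By Markov's inequality, all but a vanishing fraction of the agents follow them. Beliefs also concentrate on these curves, since a belief at time $t$ has variance at most $1/(4(1-\eta)t)$.
- For bounded degrees, $M_n$ is comparable to the number of bot edges. So any diverging number $k$ of such edges misleads almost everyone, and the time needed is of order $n/k$.
- Suppose half the agents have $(o_i,a_i)=(2,1)$, the other half have $(1,2)$, and one agent of the second kind listens to one bot. Then $M_n=1/3$, $\Lambda$ has the law of $W$, and $\mathbb P(U=0)=1/3$. With limiting probability $2/3$, the typical estimate settles at a level in $(0,\theta)$.
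- In the same example, the limit at time $\lceil cn\rceil$ on $\{U=0\}$ is $\theta\Psi(2\eta c\Lambda/9)$, which is not constant. So $o(n)$ in Theorem 1(b) cannot be replaced by $cn$ for any $c>0$.

Here is the idea of the proof. As in [1], the estimate is determined by the time at which a random walk, moving against the edges, hits a bot. On long horizons this walk reuses many edges, so we do not follow it. Instead, we reveal the edges in random order and contract each revealed edge. What remains is always a uniform matching, on fewer stubs, with a new transition matrix between them.

Under this contraction, a suitably centered total absorption probability is nearly a martingale. Its fluctuations are small when absorption is spread over many stubs, and this gives (3). Absorption can be concentrated in two places: near a few heavily exposed agents, and near closed cycles of agents. We reveal these places first. They produce $\Lambda_n$ and $\Xi_n$.

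### C. Comments on assumptions

Theorem 1(b) contains [1, Theorem 1]. Assumption A1 of [1] gives B1 with $p=2$. The bound $\tilde q_n<1-\xi$ in A3 gives B2, because $\tilde q_n=\frac1m\sum_io_ia_i/d_i^2\ge\rho_n$. Assumption A2 gives $T_n=o(n)$, and A3 gives $T_n\lambda_n=T_n(1-p_n)+o(1)$.

The degrees in [1] are random and satisfy these bounds with high probability. Theorem 1(b) holds for every deterministic sequence obeying B1 and B2, hence uniformly over such sequences, so it can be applied conditionally on the degrees. We do not need the convergence of moments, the bound on $\sum_io_ia_i$, or the inequality $\tilde p_n^*\ge\tilde p_n$ assumed in [1].

Assumption B1 allows follower counts with infinite variance. Assumption B2 excludes networks made almost entirely of agents with a single source. For positive bounded $M_n$, the convergence in B4 always holds along a subsequence.

As in [1], the placement does not depend on $\sigma$, and loops and multiple edges are allowed. We make no claim about an adversary who sees the edges.

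## IV. Adversarial setting

An adversary knows $(o_i,a_i)_{i\in[n]}$ and has a budget $B_n$. In [1] it chooses a placement that maximizes $\lambda_n$ subject to $\sum_ib_i\le B_n$. The justification given there applies to logarithmic horizons, and only if the optimizer satisfies assumption A3, a point that [1] leaves open. Neither restriction is needed.

**Corollary 2.** *Assume that B1 and B2 hold for the network without bots, and let $B_n\to\infty$ and $T_n\to\infty$. Let $\theta^{\rm opt}$ denote the estimates under a feasible placement that maximizes $\lambda_n$. Let $\theta'$ denote those under any feasible placement chosen from the degrees alone. Then*

$$\theta^{\rm opt}_{T_n}(i^*)=\theta\,\Psi(\eta\lambda_n^{\rm opt}T_n)+o_{\mathbb P}(1)\le\theta'_{T_n}(i^*)+o_{\mathbb P}(1).$$

*Proof.* Adding bots preserves B1 and B2. At least half the agents have $a_i\le2K$. Giving one bot each to as many of them as possible shows that

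$$M_n^{\rm opt}\ge\frac{\lfloor\min\{B_n,n/2\}\rfloor}{2K+1}\to\infty.$$

Theorem 1(a) now gives the equality. For the inequality, pass to a subsequence on which either $T_n=o(n)$ or $T_n\ge cn$ for some $c>0$. In the first case, use Theorem 1(b) and the monotonicity of $\Psi$. In the second, $\lambda_n^{\rm opt}T_n\to\infty$, so the left side tends to $0$. ∎

## V. Related work

The closest work is [1]. The model, the curve (1), and the reduction to an absorbed random walk are taken from it. The update (2) also appears in [2], and is a parametric relative of the rule in [3]. Opinion dynamics with bots on directed random graphs are studied through local limits in [4]. The papers [5], [6] show that stubborn agents influence most of a network equally when the mixing time multiplied by their stationary mass vanishes. Those two papers concern equilibrium opinions, whereas we determine the evolution in time.

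Long random walks on the DCM have been studied under stronger degree assumptions. Bordenave, Caputo and Salez [7] proved cutoff for bounded degrees with $a_i\ge2$. They also described the stationary distribution through the variable $W$, which is a fixed point of the smoothing transform [8]. This was extended in [9] to $o_i$ with a bounded moment of order greater than two, still with $a_i$ bounded and at least two.

For bounded degrees that are all at least two, Caputo and Quattropani [10] used the first visit time lemma of Cooper and Frieze [11] to treat the hitting time of a vertex as an exponential variable, with rate given by its stationary mass. See [12] for meeting times. In that setting, the appearance of $W$ in Theorem 2 is what [7] and [10] would lead one to expect. Under B1 and B2, however, the walk may have several closed classes, so it need not mix at all. Our argument uses neither a mixing time nor a stationary distribution.

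Contracting a state of a Markov chain is classical and is known as stochastic complementation [13]. Martingale analysis of elimination in random order was used by Kyng and Sachdeva [14] to solve Laplacian systems, although the martingales and estimates here are different. Our $p$-th moment estimates follow the method of von Bahr and Esseen [15].

## Appendix I. Proof of Theorems 1 and 2 (outline)

We state six lemmas and deduce the theorems from them. The lemmas are proved in Appendix II. Assumptions B1 and B2 are in force throughout.

### A. From estimates to absorption times (Step 1)

Consider the walk that, at agent $i$, picks one of the $d_i$ incoming edges uniformly and moves to its source. Let $\tau\in\{1,2,\dots,\infty\}$ be the number of moves until it reaches a bot.

**Lemma 1.** *For every $t_n\to\infty$,*

$$\sup_{t\ge t_n}\left|\theta_t(i^*)-\frac{\theta}{\eta t}\int_0^{\eta t}\mathbf P_{i^*}(\tau>y)\,dy\right|\xrightarrow{\mathbb P}0.$$

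**Lemma 2.** *Let $\epsilon_n>0$ and $f_n,g_n\ge0$ be functions of the graph, such that $\epsilon_n\to0$ uniformly and $\log(f_n+g_n)$ is tight. Suppose that for each rational $x>0$,*

$$\mathbf E_{i^*}(1-x\epsilon_n)^\tau=\frac{f_n}{f_n+g_n+x}+o_{\mathbb P}(1),\qquad\mathbf P_{i^*}(\tau=\infty)\ge\frac{g_n}{f_n+g_n+x}-o_{\mathbb P}(1).\tag{6}$$

*Then for every $t_n\to\infty$,*

$$\sup_{t\ge t_n}\left|\theta_t(i^*)-\theta\,\frac{g_n+f_n\Psi\big(\eta\epsilon_n(f_n+g_n)t\big)}{f_n+g_n}\right|\xrightarrow{\mathbb P}0.$$

### B. Absorption probabilities (Step 2)

An *echo chamber*, or *chamber*, is a directed cycle of agents that all have $d_i=1$. A loop counts as a cycle. A walk that enters a chamber has $\tau=\infty$.

Given a partial matching, call the unmatched stubs *free*. A free outstub $h$ is *forced to* a free instub $e$ if the walk from $v(h)$ reaches $v(e)$ along matched pairs, through agents that all have $d_i=1$. This includes both endpoints, which may coincide. We call $h$ *forced* if it is forced to some instub.

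**Lemma 3.** *(a) Suppose a partial matching has $N\geq1$ free outstubs, of which $k$ are forced. Then a uniform completion creates no new chamber with probability $1-k/N$.*

*(b) The total out-degree of the agents in chambers is tight.*

*(c) Let $U_n=\sum(o_i-1)$, with the sum over agents in chambers. Under B3 and B4, $U_n\Rightarrow U$.*

Call an agent *touched* if one of its instubs is matched. A *seed* is a partial matching with at most $\sqrt m$ pairs, whose touched agents own at most $\sqrt m$ outstubs.

Fix a seed and $\gamma\in(0,1)$. Let $Z$ be the set of agents in chambers formed by the seed. The *stopped walk* acts as follows at agent $i$.

1. If $i\in Z$, it stops with outcome $\mathsf Z$.
2. Otherwise, with probability $\gamma$ a clock rings, and it stops with outcome $\mathsf C$.
3. Otherwise it picks an incoming edge uniformly. If the edge comes from a bot, it stops with outcome $\mathsf B$. If the edge corresponds to the instub $e$, it moves to $v(\sigma(e))$.

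Thus

$$\mathbf P_i(\mathsf B)=\mathbf E_i(1-\gamma)^\tau,\qquad\mathbf P_i(\mathsf Z)\le\mathbf P_i(\tau=\infty).\tag{7}$$

For a free outstub $h$ and an outcome $\star$, let $\psi_\star(h)$ be the probability that the walk from $v(h)$ stops with outcome $\star$ before picking a free instub. This depends only on the seed. Put

$$\psi=\psi_{\mathsf B}+\psi_{\mathsf C}+\psi_{\mathsf Z},\qquad\pi_\star=\frac{\sum_h\psi_\star(h)}{\sum_h\psi(h)},\qquad S_0=\sum_h\psi(h)^p.$$

The next lemma is the core of the paper.

**Lemma 4.** *For each $\delta>0$ there are $C,N_*,n_0$, depending only on $\delta,p,K,\xi$, with the following property. Let $n\ge n_0$. Fix a seed, $\gamma\in(0,1)$, an outcome $\star$, and an integer $N\in[N_*,m/2]$. Let $\sigma$ be uniform among the completions of the seed that create no new chamber. Then, with probability at least $1-\delta$,*

$$|\mathbf P_{i^*}(\star)-\pi_\star|\le C\left[\left(\frac{S_0}{N^{3/4}m^{1/4}}+\frac{S_0}{N^p}\right)^{1/p}+\frac{N}{m\gamma}\min\{1,S_0^{1/p}\}\right].\tag{8}$$

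We will also use that, for any set $V$ of agents,

$$\frac{|V|}{n}\le K\sum_{i\in V}\frac{o_i}{m}.\tag{9}$$

### C. Step 3 for proof of Theorem 1

We first show that if $\gamma=\gamma_n\to0$, $m\gamma\to\infty$ and $\lambda_n=O(\gamma)$, then

$$\mathbf E_{i^*}(1-\gamma)^\tau=\frac{\lambda_n}{\lambda_n+\gamma}+o_{\mathbb P}(1).\tag{10}$$

Reveal the pairs that form the chambers of the graph. By Lemma 3(b), we may assume that the total out-degree of $Z$ is bounded, so these pairs form a seed. Given them, $\sigma$ has the law in Lemma 4.

Free outstubs of $Z$ have $\psi_{\mathsf Z}=1$. All other free outstubs have $\psi_{\mathsf C}(h)=\gamma$, $\psi_{\mathsf B}(h)=(1-\gamma)\kappa_{v(h)}$ and $\psi_{\mathsf Z}(h)=0$. Hence

$$\pi_{\mathsf B}=\frac{\lambda_n}{\lambda_n+\gamma}+o(1),\qquad S_0\le\sum_h\psi(h)=O(m\gamma).$$

Take $N=\lceil\varepsilon m\gamma\rceil$ with $\varepsilon>0$ fixed. The sum in parentheses in (8) is $O(\gamma^{1/4}+(m\gamma)^{1-p})$, so the right side of (8) is at most $C\varepsilon+o(1)$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (10).

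By passing to subsequences, it suffices to treat three cases.

*Case 1: $\lambda_n\to0$ and $M_n\to\infty$.* Apply (10) with $\gamma=x\lambda_n$. Lemma 2, with $\epsilon_n=\lambda_n$, $f_n=1$ and $g_n=0$, gives (3).

*Case 2: $\lambda_n\ge c>0$.* Start the walk at the owner of a uniform outstub, and reveal $\sigma$ as the walk moves. The agents visited can be coupled with the owners of independent uniform outstubs, until an owner repeats. For fixed $k$, a repetition among the first $k$ owners has probability at most $k^2\max_io_i/m$, which tends to $0$ by B1. With (9), this gives

$$\mathbb E\,\mathbf P_{i^*}(\tau>k)\le K(1-c)^k+o(1).$$

By Lemma 1, both terms in (3) tend to $0$ uniformly over $t\ge t_n$.

*Case 3: $M_n$ is bounded.* This case arises only in part (b). Apply (10) with $\gamma=(mT_n)^{-1/2}$. Since $\lambda_n/\gamma\to0$ and $\gamma T_n\to0$,

$$\mathbf P_{i^*}(\tau\le T_n)\le(1-\gamma)^{-T_n}\mathbf E_{i^*}(1-\gamma)^\tau\xrightarrow{\mathbb P}0.$$

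Also $\lambda_nT_n\to0$. By Lemma 1, both terms in (3) tend to $\theta$ uniformly over $t_n\le t\le T_n$. ∎

### D. Step 3 for proof of Theorem 2

**Lemma 5.** *Assume B3 and B4. Then $W^{(k)}$ converges a.s. and in $L^p$ to a limit $W$, with $\mathbb EW=1$ and $W>0$ a.s. If $V^{(k)}$ is the sum of the $p$-th powers of the weights in generation $k$, then $\mathbb EV^{(k)}\to0$.*

Fix $k\ge1$ and reveal all chambers. Their agents have $U_n$ free outstubs, which we call *entrances*. The *roots* are the entrances, together with the outstubs corresponding to the nonzero numbers among $w_{n,1},\dots,w_{n,k}$. Give each root weight $1$.

Explore $k$ generations from each root, as follows. To expand an outstub $h$, reveal $\sigma^{-1}(h)$ and let $i$ be its owner. The children of $h$ are the $o_i$ outstubs of $i$, each with $1/a_i$ times the weight of $h$. The exploration is *clean* if the agents met in this way are distinct and have $b_i=0$. We abandon it as soon as this fails.

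**Lemma 6.** *Assume B3 and B4, and fix $k$. There is a coupling under which, with probability tending to $1$, the exploration is clean, $U_n=U$, and the weighted trees are independent copies of the first $k$ generations of the tree in Section III-B, independent of $U$.*

Write $W_j^{(k)},V_j^{(k)}$ for the sums in the tree corresponding to $w_{n,j}$, and $W_j'^{(k)},V_j'^{(k)}$ for those in the tree of the $j$-th entrance. For a clean exploration, define

$$\Lambda_{n,k}=\sum_{j\le k}w_{n,j}W_j^{(k)}+\sum_{j>k}w_{n,j},\qquad\Xi_{n,k}=\sum_{j\le U_n}W_j'^{(k)}.$$

Otherwise set $\Lambda_{n,k}=1$ and $\Xi_{n,k}=U_n$. In both cases $\Xi_{n,k}=0$ exactly when $U_n=0$. By Lemmas 5 and 6, as $n\to\infty$ and then $k\to\infty$,

$$(U_n,\Lambda_{n,k},\Xi_{n,k})\Rightarrow(U,\Lambda,\Xi).\tag{11}$$

With probability tending to $1$, the exploration is clean and the revealed pairs form a seed. Given these pairs, $\sigma$ is a uniform completion with no new chamber, so Lemma 4 applies. Fix a rational $x>0$ and put

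$$u_n=M_n+1(U_n>0),\qquad\gamma=xu_n/m.$$

There are two kinds of free outstub.

- A leaf $h$ in generation $k$ has $\psi_{\mathsf C}(h)\le(k+1)\gamma$. Let $y$ be its weight. If its root is an entrance, then $\psi_{\mathsf Z}(h)=y(1-\gamma)^k$ and $\psi_{\mathsf B}(h)=0$. If its root corresponds to $w_{n,j}$, then $\psi_{\mathsf B}(h)=y(1-\gamma)^{k+1}M_nw_{n,j}$ and $\psi_{\mathsf Z}(h)=0$.
- Any other free outstub has an untouched owner. So $\psi_{\mathsf C}(h)=\gamma$, $\psi_{\mathsf B}(h)=(1-\gamma)\kappa_{v(h)}$ and $\psi_{\mathsf Z}(h)=0$.

Therefore the sums of $\psi_{\mathsf B}$, $\psi_{\mathsf Z}$ and $\psi_{\mathsf C}$ equal $M_n\Lambda_{n,k}$, $\Xi_{n,k}$ and $xu_n$ respectively, up to factors $1+o_{\mathbb P}(1)$. Since $w_{n,j}\le1/k$ for $j>k$, we also have

$$\frac{S_0}{3u_n^p}\le\frac{((k+1)x)^p}{m^{p-1}}+k^{1-p}+\sum_{j\le k}w_{n,j}V_j^{(k)}+\sum_{j\le U_n}V_j'^{(k)}.$$

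By Lemmas 5 and 6, this tends to $0$ in probability as $n\to\infty$ and then $k\to\infty$.

Now take $N=N_*$ in Lemma 4. The right side of (8) is at most

$$C\,\frac{S_0^{1/p}}{u_n}\left(2u_n+\frac{N_*}{x}\right).$$

Here $u_n$ is bounded, and $C,N_*$ do not depend on $k$. So in the same iterated limit, both

$$\mathbf P_{i^*}(\mathsf B)-\frac{M_n\Lambda_{n,k}}{M_n\Lambda_{n,k}+\Xi_{n,k}+xu_n}\quad\text{and}\quad\mathbf P_{i^*}(\mathsf Z)-\frac{\Xi_{n,k}}{M_n\Lambda_{n,k}+\Xi_{n,k}+xu_n}$$

tend to $0$ in probability.

By a diagonal argument, choose $k_n\to\infty$ so slowly that these limits, for all rational $x>0$, and (11) hold with $k=k_n$. Set $\Lambda_n=\Lambda_{n,k_n}$ and $\Xi_n=\Xi_{n,k_n}$. By (7), condition (6) holds with

$$\epsilon_n=u_n/m,\qquad f_n=M_n\Lambda_n/u_n,\qquad g_n=\Xi_n/u_n.$$

If $U_n=0$, then $f_n+g_n=\Lambda_n$. Otherwise it lies between $\Xi_n/(1+M_n)$ and $\Lambda_n+\Xi_n$. Since $\Lambda>0$, and $\Xi>0$ on $\{U>0\}$, (11) shows that $\log(f_n+g_n)$ is tight. Lemma 2 now gives (5). ∎

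## Appendix II. Proof of Theorems 1 and 2 (details)

### A. Proof of Lemma 1

Let $Q$ be the transition matrix of the lazy walk, which moves with probability $\eta$ and is absorbed at bots. Let $\hat\tau$ be its absorption time. With $s_t=0$ on bots, (2) gives

$$\alpha_t=(1-\eta)\sum_{k=0}^{t-1}Q^ks_{t-k}+Q^t\alpha_0,\qquad\alpha_t+\beta_t=(1-\eta)t\mathbf 1+Q^t(\alpha_0+\beta_0).$$

So $\theta_t(i)$ differs from $\frac1t\sum_{k<t}(Q^ks_{t-k})(i)$ by at most $(\bar\alpha+\bar\beta)/((1-\eta)t)$.

Given the graph, the $t$ summands are independent, lie in $[0,1]$, and have means $\theta\mathbf P_i(\hat\tau>k)$. Their average has mean $\theta\mathbf E_i\min\{1,\hat\tau/t\}$. By Hoeffding's inequality, it deviates from this mean by more than $\varepsilon$ for some $t\ge t_n$ with probability at most $\sum_{t\ge t_n}2e^{-2\varepsilon^2t}\to0$.

Given $\tau<\infty$, the time $\hat\tau$ is a sum of $\tau$ independent geometric variables of mean $1/\eta$. Hence $\mathbf E[\,|\eta\hat\tau-\tau|\mid\tau]\le\sqrt\tau$. Also,

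$$\left|\min\Big\{1,\frac{\hat\tau}t\Big\}-\min\Big\{1,\frac{\tau}{\eta t}\Big\}\right|\le\frac{|\eta\hat\tau-\tau|}{\max\{\tau,\eta t\}}.$$

So the left side, which vanishes when $\tau=\infty$, has mean at most $(\eta t)^{-1/2}$. Finally, $\mathbf E_i\min\{1,\tau/(\eta t)\}=\frac1{\eta t}\int_0^{\eta t}\mathbf P_i(\tau>y)\,dy$. ∎

### B. Proof of Lemma 2

By Lemma 1, it suffices to show that

$$\sup_{y\ge0}\left|\mathbf P_{i^*}(\epsilon_n\tau\le y)-\frac{f_n}{f_n+g_n}\big(1-e^{-(f_n+g_n)y}\big)\right|\xrightarrow{\mathbb P}0.\tag{12}$$

Every subsequence has a further one along which the errors in (6) vanish a.s. for all rational $x$. By tightness, it is enough to prove (12) after multiplying by $1(|\log(f_n+g_n)|\le c)$, for each fixed $c$. By compactness, this reduces the claim to deterministic sequences with $f_n\to f$, $g_n\to g$ and $0<f+g<\infty$.

For these, $\mathbf Ee^{-x\epsilon_n\tau}\to f/(f+g+x)$ for rational $x>0$, and hence for all $x>0$ by monotonicity. The continuity theorem for Laplace transforms of subprobability measures gives the convergence in (12) at each fixed $y$. Letting $x\downarrow0$ in the second part of (6) gives $\limsup\mathbf P(\tau<\infty)\le f/(f+g)$. The functions are monotone and the limit is continuous, so these two facts give uniform convergence. ∎

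### C. Proof of Lemma 3

(a) We use induction on $N$. The claim is clear if $N=1$, or if no agent with $d_i=1$ has a free instub. Otherwise take such an instub $e$, and let $k_e$ outstubs be forced to it. Match $e$ to a uniform free outstub $h$.

If $h$ is forced to $e$, a chamber is created. If $h$ is forced elsewhere, $k-1$ forced outstubs remain. If $h$ is not forced, $k-k_e$ remain. The probability of no new chamber is therefore

$$\frac{k-k_e}{N}\cdot\frac{N-k}{N-1}+\frac{N-k}{N}\cdot\frac{N-1-k+k_e}{N-1}=1-\frac kN.$$

(b) Let $Z$ be the set of all agents in chambers. A set $V$ of $l$ agents with $d_i=1$ can be arranged into chambers in $l!\prod_{i\in V}o_i$ ways. By (a),

$$\mathbb P(Z=V)=\frac{l!\prod_{i\in V}o_i}{(m)_l}\left(1-\frac{m\rho_n-\sum_{i\in V}o_i}{m-l}\right).\tag{13}$$

The sum of $l!\prod_{i\in V}o_i$ over such $V$ counts ordered $l$-tuples of outstubs with distinct owners, all with $d_i=1$. Hence

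$$\mathbb P(|Z|=l)\le\frac{(m\rho_n)_l}{(m)_l}\le\rho_n^l.$$

By B1, agents with $o_i>y$ own at most $Ky^{1-p}m$ outstubs. So the same count gives

$$\mathbb P\big(|Z|=l,\ \max_{i\in Z}o_i>y\big)\le lKy^{1-p}\rho_n^{l-1}.$$

Tightness follows from B2.

(c) Agents with $a_i=1$ and $b_i>0$ own at most $2M_n=O(1)$ outstubs. By B1 and B3, it follows that

$$\rho_n\to\rho:=\mathbb E[O\,1(I=1)]/\nu\le1-\xi.$$

List the out-degrees in $Z$ in uniformly random order. By (13), the probability of the list $(k_1,\dots,k_l)$ tends to

$$(1-\rho)\prod_{j\le l}\frac{k_j\,\mathbb P(O=k_j,I=1)}{\nu}.$$

These limits sum to $1$. Multiplying them by $z^{\sum_j(k_j-1)}$ and summing gives (4). ∎

### D. Proof of Lemma 4

Until the last paragraph, let $\sigma$ be an unconditioned uniform completion of the seed. Let $\mathcal N$ be the event that it creates no new chamber. The set $Z$ is that of the seed throughout. Constants $C$ depend only on $\delta,p,K,\xi$.

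#### 1) The elimination process

Let $N_0\ge m-\sqrt m$ be the number of free instubs. Reveal their partners in a uniformly random order, independent of $\sigma$. We are at *level* $N$ when $N$ pairs remain. Given the past, the next pair $(e,h)$ consists of a uniform free instub and an independent uniform free outstub.

Give the stopped walk the payoff $1(\text{outcome is }\star)-\pi_\star$. At each level, define the following for the walk from $v(h)$.

- $R(h,e)$ is the probability that it picks a free instub before stopping, and that the first one is $e$.
- $\phi(h)$ is its expected payoff on the event that it stops before picking a free instub.

The rows of $R$ sum to at most $1$, and $|\phi|\le1$. Let $c(e)=\sum_hR(h,e)$. Set $H_h=0$ if $h$ is forced, and $H_h=(\max_eR(h,e)-\frac12)_+$ otherwise. We track

$$q=\frac1N\sum_{h,e}R(h,e)^p,\qquad\chi=\frac1N\sum_ec(e)^p,\qquad X=1+\chi,\qquad H=\frac1N\sum_hH_h,$$

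$$S=\sum_h|\phi(h)|^p,\qquad\Phi=\sum_h\phi(h).$$

A subscript $N$ indicates the level when needed.

At level $N_0$ we have $\phi=\psi_\star-\pi_\star\psi$, so $\Phi=0$ and $S\le S_0$. The row of an outstub with an untouched owner $i$ has $a_i$ nonzero entries, each at most $1/d_i$. These rows have $H_h=0$. They contribute at most $\sum_io_id_i^{1-p}$ to $N_0q$, and a vector of $\ell^p$ norm at most $(\sum_io_i^p)^{1/p}$ to $c$. There are at most $\sqrt m$ other rows. So with $\zeta=\xi(1-2^{1-p})/3$, for large $n$,

$$q_{N_0}\le1-2\zeta,\qquad X_{N_0}\le4K+5,\qquad H_{N_0}\le2m^{-1/2}.\tag{14}$$

Consider a step that reveals $(e,h)$. Let $r=R(h,e)\le1-\gamma$. For $e'\ne e$, put $\tilde R(e')=R(h,e')/(1-r)$. Then $\tilde R$ is a subprobability vector, and

$$\tilde R(e')=R(h,e')+r\tilde R(e').\tag{15}$$

Summing over repeated uses of the new pair gives the quantities at the next level, which we mark with primes:

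$$\begin{aligned}R'(h',e')&=R(h',e')+R(h',e)\tilde R(e'),&\quad c'(e')&=c(e')+\frac{(c(e)-1)R(h,e')}{1-r},\\\phi'(h')&=\phi(h')+\frac{R(h',e)\phi(h)}{1-r},&\Phi'&=\Phi+\frac{(c(e)-1)\phi(h)}{1-r}.\end{aligned}\tag{16}$$

The right-hand formulas follow from the left-hand ones by summing over $h'\ne h$. We say that the step *fails* if $r>3/4$ or if it creates a chamber.

#### 2) One-step estimates

In this part, $\mathbb E$ averages over one step given the past, and $\mathbb E^\circ Y=\mathbb E[Y1(\text{the step does not fail})]$. We claim that for $N\ge2$,

$$\mathbb Eq'\le q-\frac{q(1-q)}N+8XN^{-p},\qquad\mathbb E|q'-q|^p\le128XN^{-p},\tag{17}$$

$$\mathbb E^\circ H'\le\Big(1+\frac{8q}N\Big)H+20XN^{-p},\tag{18}$$

$$\mathbb E^\circ X'\le\Big(1+\frac{80q}N+\frac4{N^2}\Big)X,\tag{19}$$

$$\mathbb E^\circ S'\le\Big(1-\frac1{2N}+\frac{40q}N\Big)S+2N^{-p}|\Phi|^p,\tag{20}$$

$$\mathbb E^\circ|\Phi'|^p\le\Big(1+\frac{4q}N\Big)|\Phi|^p+\frac{36XS}N.\tag{21}$$

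We use the independence of $e$ and $h$, the identities $\mathbb E\|R(h,\cdot)\|_p^p=\mathbb E\|R(\cdot,e)\|_p^p=q$, and

$$\mathbb Ec(e)\le1,\qquad\mathbb Er\le\frac1N,\qquad\mathbb Er^p=\frac qN,\qquad\mathbb E[rc(e)]=\frac{\|c\|_2^2}{N^2}\le\chi N^{1-p}.$$

The last inequality holds because $c\le N$.

*Proof of (17).* Let $F=Nq$. Split each entry of $R'$ using (15). The function $x^p$ is $2$-Lipschitz on $[0,1]$, and $(x+y)^p\le x^p+y^p+2x^{p-1}y$ for $x,y\ge0$. Therefore

$$\begin{aligned}F'\le{}&F-\|R(h,\cdot)\|_p^p-\|R(\cdot,e)\|_p^p+r^p+\|R(h,\cdot)\|_p^p\|R(\cdot,e)\|_p^p\\&+2\sum_{h',e'}R(h',e')^{p-1}R(h',e)R(h,e')+2rc(e).\end{aligned}$$

By concavity, $\sum_{h'}R(h',e')^{p-1}\le N^{2-p}c(e')^{p-1}$. So the double sum has mean at most $\chi N^{1-p}$, and

$$\mathbb EF'\le F-2q+q^2+4XN^{1-p}.$$

Since $q'-q=(F'-F+q)/(N-1)$ and $q\le1$, the first bound follows.

Row $h$ is deleted, and each other row $h'$ changes by at most $2R(h',e)$ in $\ell^1$. So $|F'-F|\le1+4c(e)$. This gives $|q'-q|\le8(1+c(e))/N$, and the second bound follows.

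*Proof of (18).* Suppose no chamber is created. An outstub that is not forced remains so. For $x,y\ge0$ and $z\in[0,1]$, we have $x+yz\le\max\{x,y\}+z\min\{x,y\}$. If $x+yz>1/2$, then $\max\{x,y\}>1/4$, and so $\min\{x,y\}\le4xy$. Hence, for $h'$ not forced,

$$H'_{h'}\le H_{h'}+4\sum_{e'\neq e}R(h',e')R(h',e)\tilde R(e').$$

By (15), these increments have total mean at most $4(\|c\|_2^2/N^2+\mathbb E[rc(e)])\le8\chi N^{1-p}$.

A forced outstub $h'$ stays forced unless it is forced to $e$ and $h$ is not forced. In that case its new row is $R(h',e)\tilde R$, so

$$H'_{h'}\le1\big(R(h',e)>\tfrac12\big)(H_h+r).$$

The number of $h'$ with $R(h',e)>1/2$ is at most $\min\{4\|R(\cdot,e)\|_p^p,\,2c(e)\}$. So these outstubs contribute at most $4qH+2\chi N^{1-p}$ in mean. Deleting row $h$ removes $H$ in mean. Altogether,

$$(N-1)\mathbb E^\circ H'\le(N-1)H+4qH+10\chi N^{1-p},$$

which gives (18).

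*A scalar inequality.* Write $x^{\langle p-1\rangle}=\operatorname{sgn}(x)|x|^{p-1}$. This function is $(p-1)$-Hölder with constant at most $2$. Integrating gives, for real $x,y$,

$$|x+y|^p\le|x|^p+px^{\langle p-1\rangle}y+2|y|^p.\tag{22}$$

Young's inequality and $p/(p-1)\ge p$ give $pr|x|^{p-1}|y|\le r^p|x|^p+|y|^p$. So whenever $0\le\omega\le4$ and $|\omega-1|\le4r$,

$$|x+\omega y|^p\le(1+4r^p)|x|^p+px^{\langle p-1\rangle}y+36|y|^p.\tag{23}$$

If $r\le3/4$, we apply this with $\omega=1/(1-r)$. If $r>3/4$, the choice $\omega=0$ shows that the right side is still nonnegative. So, to bound $\mathbb E^\circ$, we may average the right side over all steps.

*Proof of (19).* Apply (23) with $x=c(e')$ and $y=(c(e)-1)R(h,e')$, and sum over $e'\ne e$. The linear term is at most

$$p(c(e)-1)\sum_{e'}c(e')^{p-1}R(h,e')+2r,$$

where the sum now includes $e'=e$. Its mean is at most $p(\mathbb Ec(e)-1)\chi+2/N\le2/N$. Using $|c-1|^p\le1+c^p$, we get

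$$(N-1)\mathbb E^\circ\chi'\le(N-1)\chi+4q\chi+\frac2N+36qX,$$

which gives (19).

*Proof of (20).* Take $x=\phi(h')$ and $y=R(h',e)\phi(h)$, and sum over $h'\ne h$. Adding the term $h'=h$ to the linear part can only increase it. Its mean is then at most

$$p\,\frac{|\Phi|}N\cdot\frac1N\sum_{h'}|\phi(h')|^{p-1}\le\frac S{2N}+\frac{2|\Phi|^p}{N^p},$$

by the inequality $pab^{p-1}\le\frac12b^p+2a^p$ for $a,b\ge0$. The other terms have mean at most $S-S/N+40qS/N$.

*Proof of (21).* Take $x=\Phi$ and $y=(c(e)-1)\phi(h)$. The linear term has mean $p(\mathbb Ec(e)-1)|\Phi|^p/N\le0$, and $\mathbb E|y|^p\le XS/N$.

#### 3) Control of the matrix

Let $\Sigma_N=\sum_{j=N+1}^{N_0}q_j/j$, and let $\bar X\ge4K+5$ be a constant to be chosen. Call level $N$ *good* if no step has failed so far and all levels $j\ge N$ satisfy

$$X_j\le\bar X,\qquad q_j\le1-\zeta,\qquad\Sigma_j\le1/\zeta.$$

Denote this event by $\mathcal G_N$. By (14), level $N_0$ is good.

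We use the following comparison. Suppose a nonnegative adapted process $Y$ satisfies, on $\mathcal G_N$,

$$\mathbb E^\circ Y_{N-1}\le(1+80q_N/N+\varepsilon_N)Y_N+z_N,$$

where $\varepsilon_N\ge0$ is deterministic and $z_N\ge0$ is adapted. Multiply by $\exp(-80\Sigma_{N-1}-\sum_{j\ge N}\varepsilon_j)$, which is known at level $N$, and iterate. This gives

$$\mathbb E[Y_N;\mathcal G_N]\le e^{80/\zeta+\sum_j\varepsilon_j}\Big(Y_{N_0}+\sum_{j>N}\mathbb E[z_j;\mathcal G_j]\Big).\tag{24}$$

There are three ways in which a level at least $N_*$ can be the first one that is not good.

*The quantity $X$ exceeds $\bar X$ without a failure.* Consider $X_N\exp(-80\Sigma_N-\sum_{j>N}4j^{-2})$, set to zero after a failure and frozen at the first level that is not good. By (19), this is a nonnegative supermartingale. At that first level, $\Sigma\le1/\zeta+1$. By the maximal inequality, this case has probability at most $e^{80/\zeta+84}(4K+5)/\bar X$. Fix $\bar X$ so that this is at most $\delta$.

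*The bound on $q$ or on $\Sigma$ is violated.* Consider the martingale with increments $1(\mathcal G_j)\big(q_{j-1}-\mathbb E[q_{j-1}\mid\text{past}]\big)$, for $j>N_*$. By (22) and (17), its final value has $p$-th absolute moment at most $CN_*^{1-p}$. For large $N_*$, Doob's inequality shows that it stays within $\zeta/2$ of zero with probability at least $1-\delta$. Also take $N_*$ so large that $\sum_{j>N_*}8\bar Xj^{-p}\le\zeta/2$. On this event, (14) and (17) show that for $N\ge N_*$, on $\mathcal G_{N+1}$,

$$0\le q_N\le1-\zeta-\zeta\Sigma_N.$$

So neither bound is violated.

*A step fails.* On $\mathcal N$, this requires $r>3/4$ with $h$ not forced. Indeed, a forced $h$ either has $r=0$ or creates a chamber. At level $N$ there are at most $4NH_N$ such pairs $(e,h)$, out of $N^2$. By (14), (18) and (24),

$$\mathbb E[H_N;\mathcal G_N]\le C(m^{-1/2}+N^{1-p}).$$

Summing $4\,\mathbb E[H_N;\mathcal G_N]/N$ over $N>N_*$ gives at most $C(m^{-1/2}\log m+N_*^{1-p})$.

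Thus, for large $N_*$ and $n$,

$$\mathbb P(\mathcal N\setminus\mathcal G_{N_*})\le3\delta.\tag{25}$$

#### 4) Control of the payoff

By (20) and (21), the process $Y=|\Phi|^p+72\bar XS$ satisfies the hypothesis of (24) with $\varepsilon_N=144\bar XN^{-p}$ and $z_N=0$. Hence

$$\mathbb E\big[|\Phi_N|^p+S_N;\mathcal G_N\big]\le CS_0.\tag{26}$$

Next take $Y_N=N^{-1/4}S_N$. For $N\ge2$ we have $1-\frac1{2N}\le(1-\frac1N)^{1/4}$. So (20) gives the hypothesis of (24) with $\varepsilon_N=0$ and $z_N=4N^{-p-1/4}|\Phi_N|^p$. Using (26),

$$\mathbb E[S_N;\mathcal G_N]\le CS_0\big((N/m)^{1/4}+N^{1-p}\big).\tag{27}$$

#### 5) Conclusion

Stop at the level $N$ in the statement, and let $h^*$ be a uniform free outstub at that level. Call the $N$ pairs of $\sigma$ that are still unrevealed the *remaining pairs*. The order of revelation is independent of $\sigma$. So $h^*$ is uniform among the free outstubs of the seed, and independent of $\sigma$. Given $\sigma$ and $h^*$, the other remaining pairs form a uniform $(N-1)$-subset of the $N_0-1$ candidates.

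Run the stopped walk from $v(h^*)$ in the full graph. Let $J$ be its expected number of crossings of remaining pairs other than the pair of $h^*$. Let $r^*=R(h^*,\sigma^{-1}(h^*))$. The walk makes at most $1/\gamma$ moves on average. Also, given the revealed pairs, the remaining matching is uniform. Hence

$$\mathbb EJ\le\frac{N-1}{(N_0-1)\gamma}\le\frac{2N}{m\gamma},\qquad\mathbb Er^*\le\frac1N.\tag{28}$$

Let $h_0=h^*$, and let $h_1,h_2,\dots$ be the outstubs of the remaining pairs that the walk crosses, in order. By the strong Markov property,

$$\mathbf P_{v(h^*)}(\star)-\pi_\star=\mathbf E\sum_j\phi(h_j).$$

The expected number of terms with $h_j\ne h^*$ is $J$. The terms with $h_j=h^*$ form runs. There are at most $1+J$ runs on average, and each has mean length $1/(1-r^*)$. So if $r^*\le1/2$,

$$|\mathbf P_{v(h^*)}(\star)-\pi_\star|\le2|\phi(h^*)|+3J\min\{1,S_N^{1/p}\}.$$

We have $\mathbb E[|\phi(h^*)|^p;\mathcal G_N]=\mathbb E[S_N;\mathcal G_N]/N$. Apply Markov's inequality to $|\phi(h^*)|^p$, $S_N$, $J$ and $r^*$, using (26)–(28) and taking $N_*\ge2/\delta$. Together with (25), this shows that the probability that $\mathcal N$ holds and (8) fails at $v(h^*)$ is at most $7\delta$.

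A uniform outstub is free in the seed with probability at least $1-m^{-1/2}$. So by (9), the corresponding probability for $i^*$ is at most $K(7\delta+m^{-1/2})$. Finally, Lemma 3(a) and B2 give $\mathbb P(\mathcal N)\ge\xi/2$ for large $n$. Conditioning on $\mathcal N$ and rescaling $\delta$ completes the proof. ∎

### E. Proof of Lemma 5

We have $\mathbb E[\hat O/\hat I]=\mathbb EO/\nu=1$, so $W^{(k)}$ is a martingale of mean $1$. By B1 and Fatou's lemma, $\mathbb E(\hat O/\hat I)^p\le\mathbb EO^p/\nu<\infty$. Moreover, $\mathbb EV^{(k)}=\varsigma^k$, where

$$\varsigma=\mathbb E[OI^{1-p}]/\nu\le\rho+(1-\rho)2^{1-p}<1$$

and $\rho$ is as in the proof of Lemma 3(c). By (22),

$$\mathbb E|W^{(k+1)}-W^{(k)}|^p\le2\varsigma^k\,\mathbb E|\hat O/\hat I-1|^p.$$

So the martingale converges a.s. and in $L^p$, and $\mathbb EW=1$.

The number $z=\mathbb P(W=0)<1$ satisfies $z=\mathbb Ez^{\hat O}$. We have $\hat O\ge1$. Also $\mathbb P(\hat O\ge2)>0$, since otherwise $O=I=1$ a.s. and $\rho=1$. Hence $z=0$. ∎

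### F. Proof of Lemma 6

By B3, the $a_i$ are uniformly integrable, and the degrees of the owner of a uniform instub converge in total variation to $(\hat O,\hat I)$.

An agent with $b_i>0$ and $a_i\le y$ contributes at least $1/(y+1)$ to $M_n$. So for fixed $y$ there are $O(1)$ such agents. By uniform integrability, $\sum_ia_i1(b_i>0)=o(m)$. Uniform integrability also gives $\max_ia_i=o(m)$.

By Lemma 3(b) and (c), we may fix the chambers and assume that their total out-degree is bounded. First complete them uniformly, without conditioning. Each step of the exploration draws a uniform free instub. By the preceding estimates, any bounded number of steps can be coupled with independent draws of $(\hat O,\hat I)$. With probability $1-o(1)$, these steps meet no agent twice and no agent with $b_i>0$. The first $k$ generations of the limiting trees are a.s. finite, so the claim holds for the unconditioned completion.

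The true law is this law conditioned on creating no new chamber. A clean exploration of bounded size creates no chamber, and the number of forced outstubs is $m\rho_n+O(1)$ both before and after it. By Lemma 3(a), conditioning multiplies its probability by

$$\frac{1-\rho_n+o(1)}{1-\rho_n+o(1)}=1+o(1).$$

So the claim also holds under the true law. ∎
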